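\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tm}{tm}

\title{Near-Optimal Error Bounds for Reduced Order Predictive Control of Stable Linear Systems with Box-Constrained Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced order model predictive control enforces constraints by tightening them with a bound on the peak error of a reduced model. We ask how small this error can be when the model is free to be chosen. For a stable, discrete-time linear system with inputs in a box, let $\Delta_n^*$ be the least worst-case peak error of any model with $n$ real states and continuous updates, or with $n$ bits of memory. These models may be nonlinear and time-varying. We give a randomized algorithm that, with high probability, returns a model and a valid error bound of at most $(1+\eta)\Delta_n^*+\varepsilon$, for any prescribed $\eta,\varepsilon>0$. The model is periodic, with piecewise linear updates and a linear output map. Its order exceeds $n$ by a factor that is polynomial in $1/\eta$ and polylogarithmic in the remaining parameters, which include the decay time of the system but not its dimension. The synthesis solves polynomially many second-order cone programs, counting the decay time as part of the problem size. No linear model can offer this guarantee in general. The result is asymptotic, with large exponents, and it concerns the number of states rather than the cost of updating them.
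\end{abstract}

\section{Introduction}
Reduced order model predictive control (ROMPC) plans with a reduced order model (ROM) in place of a high-dimensional full order model (FOM). To keep the FOM within its constraints, the plan must leave a margin that covers the model error at every time. Lorenzetti and Pavone \cite{LP} compute such a margin efficiently for a given Petrov--Galerkin ROM.

If the margin is too large, an analysis of one ROM does not say why. The reduction method may be poor, linear models may be inadequate, or every model of that order may have a large error. This work determines the best margin that \emph{any} model of a given size can have over all inputs in a box, up to a factor $1+\eta$, an additive tolerance, and a polylogarithmic change of size. It also constructs a model with that margin.

{\em Related Work:} \textit{A priori} bounds for a given linear ROM are computed by linear programming in \cite{KF,LLSP,LP,LMFP}. Bounds that depend on the planned input are propagated alongside the ROM in \cite{Loe,KSZ,Pabon}, and \cite{AS} uses error envelopes to select the order among candidate models. These works certify the models they are given and do not compare them with the best possible one.

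Optimal reduction is understood in the Hankel norm, where the least error of order $n$ is the $(n+1)$-st Hankel singular value \cite{AAK,Glover} and is also a Kolmogorov width \cite{UG}. Hard constraints call for the peak norm. Peak error bounds are known for particular linear methods such as balanced truncation \cite{LA}. Nonlinear ROMs are surveyed in \cite{HPU}. Their usual benchmarks are continuous nonlinear widths \cite{DHM} and Lipschitz-stable widths, which are related to metric entropy in \cite{CDPW}. These widths describe a single encoding step, whereas a dynamical model must encode again at every step. For that recursive setting, Andersson and Yehudayoff \cite{AY} use the Borsuk--Ulam theorem to find the number of continuous states needed for \emph{exact} convolution. We adopt essentially their class of models and treat approximation. We know of no published method that comes within a constant factor of the best peak error in this class, even with polylogarithmically more states.

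{\em Statement of Contributions:} We consider Schur stable linear systems with $m$ inputs in a box, $o$ constrained outputs, peak gain at most $\Gamma$, and a decay time $\tau$ for the tolerance $\varepsilon$. Theorem \ref{thm:main} gives a randomized synthesis that, with probability $1-p$, returns a ROM and a valid error bound
\begin{equation*}
\Delta\le(1+\eta)\Delta_n^*+\varepsilon .
\end{equation*}
Here $\Delta_n^*$ is the optimum over all continuous $n$-state models and all $n$-bit models. The ROM has $O(nL^{21}\eta^{-14})$ states, where $L=\log_2(2nmo\tau\Gamma/(\eta\varepsilon p))$. Its output map is linear, and it can be used in a ROMPC scheme whose planning problem is convex. The synthesis is driven by a random walk in the input box. If the walk keeps making progress, then every small model has a large error. If it stalls, convex duality turns the stall into a ROM. For continuous models, the first implication is proved with Gromov's topological overlap theorem \cite{Gromov}.

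{\em Organization:} Section \ref{sec:prob} defines the models and the control scheme, and Section \ref{sec:sat} relates error bounds to constraint satisfaction. Section \ref{sec:bounds} constructs the ROM and its bound, and Section \ref{sec:opt} proves near-optimality. Section \ref{sec:disc} discusses consequences and limitations. Section \ref{sec:ex} shows that linear models do not suffice.

\section{Problem Formulation}\label{sec:prob}
All constants implied by $O(\cdot)$ are absolute unless stated otherwise. Inequalities between vectors are componentwise.

\subsection{Full Order Model}
The FOM is
\begin{equation}\label{eq:fom}
x^f_{k+1}=A^fx^f_k+B^fu_k+B^f_ww_k,\qquad z_k=H^fx^f_k,
\end{equation}
with $x^f_k\in\R^{n^f}$, $u_k\in\R^m$, $z_k\in\R^o$, and with $x_0^f$ and $w_k$ in known compact sets. The constraints are $u_k\in\mathcal U$ and $z_k\le b_z$, where the facet normals of the output polytope have been absorbed into $H^f$.

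\begin{ass}\label{ass:stable}
$A^f$ is Schur stable and $\mathcal U=[-1,1]^m$.
\end{ass}

System \eqref{eq:fom} may represent a plant in closed loop with a fixed linear output feedback controller, with $u$ a command signal. A feedthrough term can be added to both the FOM and the ROM without affecting any error considered below.

With $h_j\coloneqq H^f(A^f)^{j-1}B^f$, the part of the output that is due to the input is
\begin{equation*}
z^u_k\coloneqq\sum_{s=0}^{k-1}h_{k-s}u_s .
\end{equation*}
Let $h_{j,i}$ be row $i$ of $h_j$, and fix a tolerance $\varepsilon>0$.

\begin{ass}\label{ass:tail}
A number $\Gamma\ge\varepsilon$ and a power of two $\tau$ are known such that, for every $i$,
\begin{equation*}
\sum_{j\ge1}\norm{h_{j,i}}_1\le\Gamma,\qquad
\sum_{j>\tau}\norm{h_{j,i}}_1\le\varepsilon/2 .
\end{equation*}
\end{ass}

Such numbers exist under Assumption \ref{ass:stable}, and they can be obtained from the bounds on matrix powers in \cite{LP}.

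\subsection{Reduced Order Model}
A \emph{model} is a recursion
\begin{equation}\label{eq:rom}
\bar x_{k+1}=f_k(\bar x_k,u_k),\qquad \bar z_k=g_k(\bar x_k,u_k),
\end{equation}
with a fixed initial state. It is a \emph{continuous $n$-state model} if $\bar x_k\in\R^n$ and each $f_k$ is continuous. It is an \emph{$n$-bit model} if its state space has at most $2^n$ elements, with $f_k$ arbitrary. In both cases we say that it has \emph{size} $n$, and the maps $g_k$ are arbitrary. Petrov--Galerkin ROMs, ROMs on nonlinear manifolds with continuous dynamics in $\R^n$, and recurrent networks with continuous activations are all included. No Lipschitz bound is assumed.

The \emph{peak error} of a model is
\begin{equation}\label{eq:err}
\sup_{k\ge0}\ \sup_{u_0,\dots,u_k\in\mathcal U}\norm{z^u_k-\bar z_k}_\infty ,
\end{equation}
and $\Delta_n^*$ denotes its infimum over all models of size $n$. Different tolerances for different constraints are expressed by scaling the rows of $H^f$.

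\subsection{Reduced Order Model Predictive Control}
As in \cite{LP}, the ROM is simulated alongside the FOM. A \emph{plan} at time $k$ consists of $P$ inputs $u_{k|k},\dots,u_{k+P-1|k}\in\mathcal U$ followed by zeros. Let $\bar z^{\,0}_{j|k}$ be the output of \eqref{eq:rom} at time $j\ge k$ when it is continued from $\bar x_k$ with zero input. The controller minimizes a convex cost over plans, subject to
\begin{equation}\label{eq:ocp}
\bar z^{\,0}_{j|k}+\sum_{s=k}^{j-1}h_{j-s}u_{s|k}\le b_z-\Delta_w-\Delta\mathbf 1
\end{equation}
for $k\le j<k+P+\tau$. Here $\Delta_w\in\R^o$ bounds the output of \eqref{eq:fom} from above, for $u=0$ and all admissible initial states, disturbances, and times. It does not depend on the ROM. The constraints \eqref{eq:ocp} are linear in the plan even when the ROM is nonlinear. If they are infeasible, the remainder of the previous plan is kept. The initial plan is zero. The first input of the current plan is applied to both the FOM and the ROM.

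\section{Robust Constraint Satisfaction}\label{sec:sat}
The peak error governs both the safety and the conservatism of this scheme.

\begin{lem}[Robust Constraint Satisfaction]\label{lem:safe}
Suppose that Assumptions \ref{ass:stable} and \ref{ass:tail} hold, that the peak error of the ROM is at most $\Delta$, and that $b_z-\Delta_w\ge(\varepsilon/2)\mathbf 1$. Then $u_k\in\mathcal U$ and $z_k\le b_z$ for all $k$. Moreover, \eqref{eq:ocp} admits every plan for which $z_j^u\le b_z-\Delta_w-2\Delta\mathbf 1$ for all $j\ge k$.
\end{lem}
\begin{proof}
By linearity of the FOM, the left side of \eqref{eq:ocp} is within $\Delta$ of the value of $z_j^u$ under the past inputs and the plan. This gives the second claim. It also shows that a feasible plan has $z^u_j\le b_z-\Delta_w$ for $k\le j<k+P+\tau$. For larger $j$ the same holds because $\norm{z_j^u}_\infty\le\varepsilon/2$. Thus every adopted plan, like the initial one, is safe for all future times.
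\end{proof}

It remains to make $\Delta$ as small as possible.

\section{Error Bounds}\label{sec:bounds}
Until Section \ref{subsec:main} we consider only the times $0\le k<T$, where $T\coloneqq2\tau=2^J$. The \emph{error} of a model then means \eqref{eq:err} restricted to these times. The construction has parameters $n\ge1$, $0<\eta\le1/10$, $0<\zeta\le\Gamma$, and $0<p<1$. We set
\begin{equation}\label{eq:par}
\begin{gathered}
\ell\coloneqq\log_2\frac{2nmoT\Gamma}{\eta\zeta p},\qquad
M\coloneqq\Big\lceil\frac{\log_2(mT)}{\eta}\Big\rceil,\\
\alpha\coloneqq\frac{\eta}{4JM},\qquad
d\coloneqq\Big\lceil\frac{C_0n\ell}{\alpha}\Big\rceil,\qquad
\theta\coloneqq\sqrt{\frac{\eta^3}{d}},
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\subsection{Dyadic Blocks}
For $1\le t<T$, let $2^v$ be the largest power of two dividing $t$, and define $t^-\coloneqq t-2^v$ and the integer intervals
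\begin{equation*}
I_t\coloneqq[t^-,t),\qquad O_t\coloneqq[t,t+2^v).
\end{equation*}
The indices $t$ with $k\in O_t$ are the nonzero terms of the sequence $k,k^-,(k^-)^-,\dots$ There are at most $J$ of them, and their intervals $I_t$ partition $[0,k)$. Hence
\begin{equation}\label{eq:split}
z^u_{k,i}=\sum_{t:\,k\in O_t}r_t(k,i)^Tu_{I_t},
\end{equation}
where $u_{I_t}$ stacks the inputs in $I_t$ and the \emph{row} $r_t(k,i)$ stacks the vectors $h_{k-s,i}$ for $s\in I_t$. Every row has $\ell_1$ norm at most $\Gamma$. Block $t$ reads inputs during $I_t$ and is queried during $O_t$. For fixed $v$ the intervals $I_t\cup O_t$ are disjoint, so at most $J$ blocks need memory at any time.

\subsection{Preliminary Computations}
We will split each row into three parts. One is tracked exactly, one is discarded, and one is small in a Euclidean norm and is compressed. We begin with the compression.

\subsubsection{Recursive compression}
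The next result combines the merge-and-reduce principle \cite{BS} with the minimax argument used for terminal embeddings \cite{MMMR,NN}.

\begin{prop}\label{prop:stream}
Let $b_1,\dots,b_R\in\R^D$, $0<\theta\le1$, and $0<p_0<1$. Suppose that $x\in\R^D$ arrives in $2^v$ consecutive pieces, with $v<J$. One can draw at random a recursion with continuous piecewise linear updates and $O(J^3\theta^{-2}\log(RT/p_0))$ states, and vectors $\tilde b_i$, such that with probability at least $1-p_0$ the final state $y$ satisfies
\begin{equation*}
|b_i^Tx-\tilde b_i^Ty|\le\theta\norm{b_i}_2\norm{x}_2\quad\text{for all $x$ and $i$.}
\end{equation*}
\end{prop}
\begin{proof}
Put $\kappa\coloneqq\theta/(5J)$. We first describe one compression step. Let $\mathcal S$ be the convex hull of $0$ and the vectors $\pm b_i/\norm{b_i}_2$ with $b_i\ne0$. Let $\Pi$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries. By \cite[Thm.~1.4]{LMPV}, with probability at least $1-e^{-\lambda^2}$,
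\begin{equation*}
\sup_{s\in\mathcal S}\big|\norm{\Pi s}_2-\norm{s}_2\big|
\le C\big(\E\sup_{s\in\mathcal S}g^Ts+\lambda\big)/\sqrt q,
\end{equation*}
where $g$ is standard Gaussian and $C$ is absolute. The expectation is at most $\sqrt{2\ln(2R)}$. So for some $q=O(\kappa^{-2}\log(RT/p_0))$ the left side is at most $\kappa$, except with probability $p_0/T$. In that case $\norm{\Pi b_i}_2\le(1+\kappa)\norm{b_i}_2$, and the minimax theorem gives
\begin{equation}\label{eq:minimax}
\begin{split}
&\min_{\norm y_2\le\norm x_2}\ \max_{s\in\mathcal S}\ \big(s^Tx-(\Pi s)^Ty\big)\\
&\qquad=\max_{s\in\mathcal S}\big(s^Tx-\norm x_2\norm{\Pi s}_2\big)\le\kappa\norm x_2 .
\end{split}
\end{equation}
Define the compressed vector $y$ by
\begin{equation}\label{eq:qp}
\begin{split}
\underset{y\in\R^q,\ \xi\in\R}{\text{minimize}}\quad&\norm y_2^2+\xi^2\\
\text{subject to}\quad&|b_i^Tx-(\Pi b_i)^Ty|\le\kappa\sqrt J\,\norm{b_i}_2\,\xi\quad\forall i.
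\end{split}
\end{equation}
This quadratic program is strictly convex and always feasible. Its solution is continuous and piecewise affine in $x$ \cite{BMDP}, and it is positively homogeneous, hence piecewise linear. A minimizer in \eqref{eq:minimax} is feasible with $\xi=\norm x_2/\sqrt J$, so
\begin{equation}\label{eq:energy}
\norm y_2^2+\xi^2\le(1+1/J)\norm x_2^2 .
\end{equation}

Now apply this step, with a fresh $\Pi$, at each node of a binary tree over the pieces. The tree has at most $J$ levels and fewer than $T$ nodes. A leaf uses its pieces of $x$ and of the $b_i$. An inner node uses the stacked vectors $y$ of its two children in place of $x$, and their stacked vectors $\Pi b_i$ in place of $b_i$. A node is evaluated as soon as its children are available, and the children are then erased. At most $J$ vectors in $\R^q$ are therefore stored. The root supplies $y$ and $\tilde b_i$.

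Let $Y_h$ and $X_h$ be the sums of $\norm y_2^2$ and of $\xi^2$ over level $h$, where the leaves form level $0$, and put $Y_{-1}=\norm x_2^2$. By \eqref{eq:energy}, $Y_h+X_h\le(1+1/J)Y_{h-1}$. Induction gives
\begin{equation}\label{eq:energy2}
Y_h+X_0+\dots+X_h\le e\norm x_2^2 .
\end{equation}
On each level, the squared norms of the vectors used in place of $b_i$ sum to at most $(1+\kappa)^{2J}\norm{b_i}_2^2\le e^2\norm{b_i}_2^2$. The difference $b_i^Tx-\tilde b_i^Ty$ telescopes into the errors of the nodes. By \eqref{eq:qp} and Cauchy--Schwarz, its modulus is at most
\begin{equation*}
\kappa\sqrt J\cdot e\sqrt J\norm{b_i}_2\cdot\sqrt e\norm x_2\le\theta\norm{b_i}_2\norm x_2.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Splitting the rows}
Fix a block, with input cube $\mathcal Q=[-1,1]^D$, $D\le mT$, and a nonempty finite list of its rows. Let $\mu$ be the uniform distribution on this list. For a probability vector $\nu\in\R^D$ with positive entries, write
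\begin{equation*}
\norm\phi_\nu^2\coloneqq\sum_l\nu_l\phi_l^2,\qquad
\norm b_{\nu,*}^2\coloneqq\sum_lb_l^2/\nu_l .
\end{equation*}

A \emph{configuration} $c=(u,S)$ consists of a point $u\in\mathcal Q$ and a set $S$ of rows. Its free coordinates are $\Omega_c\coloneqq\{l:|u_l|\le\eta\}$. We write $r|_{\Omega_c}$ for $r$ with all other entries set to zero. Let $V_c$ be the span of $(\nu_lu_l)_l|_{\Omega_c}$ and the vectors $r|_{\Omega_c}$, $r\in S$. The \emph{gain} of a row $r$ is the value of the second-order cone program
\begin{equation}\label{eq:gain}
\begin{split}
\delta_c(r)\coloneqq\underset{\phi}{\text{maximize}}\quad&r^T\phi\\
\text{subject to}\quad&\phi=\phi|_{\Omega_c},\quad\phi\perp V_c,\\
&\norm\phi_\infty\le1-\eta,\quad\norm\phi_\nu\le\theta .
\end{split}
\end{equation}
It measures how far $r^Tu$ can be moved by a short step that leaves the outputs of the rows in $S$ unchanged. Fix a maximizer $\phi_c(r)$ for each $c$ and $r$.

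A \emph{letter} is a pair $(r,\sigma)$ of an entry of the list and a sign. It moves $c=(u,S)$ to $(u+\sigma\phi_c(r),\,S\cup\{r\})$. A \emph{word} is a sequence of $d$ letters $(r_i,\sigma_i)$. Starting from $c_0=(0,\emptyset)$, it generates configurations $c_i=(u^{(i)},S_i)$. We say that it \emph{visits} $c_0,\dots,c_{d-1}$, and we call $u^{(d)}$ its \emph{endpoint}. Walks of this kind are familiar from discrepancy theory \cite{LM}.

\begin{prop}\label{prop:walk}
Every word stays in $\mathcal Q$ and satisfies
\begin{equation}\label{eq:tri}
r_i^Tu^{(d)}=r_i^Tu^{(i-1)}+\sigma_i\delta_{c_{i-1}}(r_i),\quad 1\le i\le d.
\end{equation}
For every visited configuration $c$ we have $\dim V_c\le d$ and $\nu(\Omega_c)\ge1-\eta$, and every row $r$ has a splitting
\begin{equation}\label{eq:dual}
\begin{gathered}
r|_{\Omega_c}=v+a+b,\qquad v\in V_c,\\
(1-\eta)\norm a_1+\theta\norm b_{\nu,*}=\delta_c(r).
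\end{gathered}
\end{equation}
\end{prop}
\begin{proof}
A step changes only coordinates of modulus at most $\eta$, and changes them by at most $1-\eta$. So the walk stays in $\mathcal Q$. All steps after the $i$-th are orthogonal to $r_i$, which gives \eqref{eq:tri}. A visited configuration has $|S|\le d-1$, so $\dim V_c\le d$. Each step is $\nu$-orthogonal to the current point. Hence $\norm{u^{(i)}}_\nu^2\le d\theta^2=\eta^3$, and Markov's inequality gives $\nu(\Omega_c)\ge1-\eta$. Finally, the dual of \eqref{eq:gain} minimizes $(1-\eta)\norm a_1+\theta\norm b_{\nu,*}$ over splittings. Strong duality and dual attainment hold because $\phi=0$ satisfies both norm constraints strictly.
\end{proof}

\subsubsection{The model of a block}
For a nonnegative function $g$ on the list of rows, define the trimmed mean
\begin{equation*}
\tm(g)\coloneqq\min\{\E_\mu[g\mathbf 1_G]:\mu(G)\ge1-\alpha\}.
\end{equation*}
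It is concave in $g$, being a minimum of linear functions.

One configuration describes the rows only on its free coordinates. We cover all coordinates by multiplicative reweighting \cite{AHK}. For $j=1,\dots,M$, do the following.
\begin{enumerate}
\item Let $\nu^j_l$ be proportional to $2^{\#\{j'<j\,:\,l\notin\Omega_{c^{j'}}\}}$.
\item Draw a uniformly random word and run it with $\nu=\nu^j$.
\item Let $c^j$ be a visited configuration that minimizes $\tm(\delta_c)$, and write $\delta^j$ for its gain function.
\end{enumerate}
The bound assigned to a row is
\begin{equation}\label{eq:beta}
\beta(r)\coloneqq\frac1{(1-4\eta)M}\sum_{j=1}^M\delta^j(r).
\end{equation}

\begin{prop}\label{prop:block}
For any choice of the $M$ words there is a recursion, consisting of at most $Md$ running sums and $M$ instances of Proposition \ref{prop:stream}, with the following property. If these instances succeed, then for every listed row $r$ a linear function of the final state is within $\beta(r)$ of $r^Tu$ for all $u\in\mathcal Q$.
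\end{prop}
\begin{proof}
The unnormalized weights initially sum to $D$. By Proposition \ref{prop:walk}, the sum grows by a factor of at most $1+\eta$ for each $j$. So each coordinate $l$ is missing from at most $\log_2D+M\log_2(1+\eta)\le3\eta M$ of the sets $\Omega_{c^j}$. Let $M_l\ge(1-3\eta)M$ be the number of these sets that contain $l$. Define $u^j_l\coloneqq u_l/M_l$ for $l\in\Omega_{c^j}$ and $u_l^j\coloneqq0$ otherwise. Then
\begin{equation*}
u=\sum_ju^j,\qquad\norm{u^j}_\infty\le\frac1{(1-3\eta)M}.
\end{equation*}

Fix $j$. By \eqref{eq:dual}, $r^Tu^j=(v+a+b)^Tu^j$. We obtain $v^Tu^j$ exactly by accumulating the inner products of $u^j$ with an orthonormal basis of $V_{c^j}$. We discard $a^Tu^j$. For $b^Tu^j$ we apply Proposition \ref{prop:stream} to $x=((\nu^j_l)^{1/2}u^j_l)_l$ and the vectors $((\nu^j_l)^{-1/2}b_l)_l$, one for each row. Since $\norm x_2\le\norm{u^j}_\infty$, the resulting error is at most
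\begin{equation*}
(\norm a_1+\theta\norm b_{\nu^j,*})\norm{u^j}_\infty\le\frac{\delta^j(r)}{(1-\eta)(1-3\eta)M}.
\end{equation*}
Summing over $j$ gives the claim.
\end{proof}

\subsection{Defining the Model and the Bound}\label{subsec:alg}
The block models are tuned to an average row, while \eqref{eq:err} involves the worst row. We close this gap by repeatedly removing the outputs that are already well approximated, as is done for low-rank approximation in \cite{CGKLPW}. Start with $\mathcal R=\{(k,i):0\le k<T,\ 1\le i\le o\}$ and repeat the following \emph{round} until $\mathcal R$ is empty.
\begin{enumerate}
\item For each $t$, let $\mathcal R_t\coloneqq\{(k,i)\in\mathcal R:k\in O_t\}$. If $\mathcal R_t\neq\emptyset$, build the block model for the list of rows $r_t(k,i)$, $(k,i)\in\mathcal R_t$. Let $\beta_t$ be its bound \eqref{eq:beta}.
\item Give each $(k,i)\in\mathcal R$ the \emph{cost} $\sum_{t:\,k\in O_t}\beta_t(r_t(k,i))$.
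\item Remove the $\lceil\eta|\mathcal R|/4\rceil$ pairs of least cost.
\end{enumerate}
The ROM runs the block models of all rounds in parallel. It computes $\bar z_{k,i}$ by adding, according to \eqref{eq:split}, the estimates from the round in which $(k,i)$ was removed. Let $\Delta_T$ be the largest cost that a pair has when it is removed.

\begin{prop}\label{prop:valid}
This ROM has $O(n\ell^{10}\eta^{-7})$ states, continuous piecewise linear updates, and linear output maps. For any choice of words, all compressions succeed with probability at least $1-p/2$. In that event the ROM has error at most $\Delta_T$, and there is also an $O(n\ell^{11}\eta^{-7})$-bit model with error at most $\Delta_T+\zeta$.
\end{prop}
\begin{proof}
There are $O(\ell/\eta)$ rounds, and so $2^{O(\ell)}$ instances of Proposition \ref{prop:stream}. A value $p_0=2^{-O(\ell)}$ makes their total failure probability at most $p/2$. From \eqref{eq:par} we have $J\le\ell$, $M=O(\ell/\eta)$, $d=O(n\ell^3\eta^{-2})$, and $\theta^{-2}=O(n\ell^3\eta^{-5})$. The number of states is thus
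\begin{equation*}
O(\ell/\eta)\cdot J\cdot M\cdot O(d+J^3\theta^{-2}\ell)=O(n\ell^{10}\eta^{-7}).
\end{equation*}
The error bound follows from \eqref{eq:split} and Proposition \ref{prop:block}.

For the last claim, round every running sum and every coordinate of every compressed vector toward zero, to a multiple of $\gamma$, each time it is computed. This preserves \eqref{eq:energy} and \eqref{eq:energy2}, and all stored numbers have modulus at most $2\sqrt{mT}$. Since $\delta_c(r)\le\Gamma$, the splitting \eqref{eq:dual} has $\norm b_{\nu,*}\le\Gamma/\theta$ and $\norm v_2\le4\Gamma/\theta$. Rounding therefore adds at most $(4\Gamma/\theta)T(\sqrt d+\sqrt q)\gamma$ to the error bound for each term $r^Tu^j$. An output involves at most $JM$ such terms. Some $\gamma=2^{-O(\ell)}$ makes the total at most $\zeta$, and each state then takes $O(\ell)$ bits.
\end{proof}

\section{Optimality of the Error Bounds}\label{sec:opt}
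We now compare $\Delta_T$ with the error of an arbitrary model of size $n$. That model appears only in the analysis.

\subsection{A Single Block}
Fix $\mathcal Q$, the list of rows, and $\nu$ as above. The half-width of a nonempty set $F\subseteq\mathcal Q$ along $r$ is
\begin{equation*}
\rho_F(r)\coloneqq\tfrac12\big(\sup_{u\in F}r^Tu-\inf_{u\in F}r^Tu\big).
\end{equation*}
For a map $\Phi$ on $\mathcal Q$, let $W(\Phi)$ be the supremum of $\E_\mu[\rho_F]$ over its nonempty fibers $F=\Phi^{-1}(y)$. Call a configuration $c$ \emph{good} for $\Phi$ if
\begin{equation*}
\tm(\delta_c)\le W(\Phi)+\zeta .
\end{equation*}

For continuous maps, the following theorem takes the place of the pigeonhole principle.

\smallskip
\noindent\textbf{Topological overlap theorem} (Gromov \cite{Gromov}; see \cite[Thm.~2 and (2)]{MW}). \textit{For every continuous map from a simplex with $K$ vertices into $\R^n$, some point lies in the images of at least a fraction $1/(n+1)!-O(1/K)$ of the $n$-dimensional faces. The implied constant depends only on $n$.}

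\begin{prop}\label{prop:key}
(a) If $\Phi$ takes at most $2^n$ values, then a uniformly random word visits a good configuration with probability at least $1-2^n(1-\alpha/2)^d$.

(b) If $\Phi:\mathcal Q\to\R^n$ is continuous, then some word visits a good configuration.
\end{prop}
\begin{proof}
For a nonempty fiber $F$ define the interval
\begin{equation*}
Y_F(r)\coloneqq\big[\inf_{u\in F}r^Tu-\zeta,\ \sup_{u\in F}r^Tu+\zeta\big].
\end{equation*}
Suppose that $g\ge0$ and $\tm(g)>W(\Phi)+\zeta$. Then $\mu\{g>\rho_F+\zeta\}>\alpha$, since otherwise the set $G=\{g\le\rho_F+\zeta\}$ would show that $\tm(g)\le W(\Phi)+\zeta$. When $g(r)>\rho_F(r)+\zeta$, the interval $Y_F(r)$ cannot contain two points at distance $2g(r)$. Hence, for any function $\psi$ of the row and a uniformly random letter,
\begin{equation}\label{eq:onestep}
\Pr\big[\psi(r)+\sigma g(r)\in Y_F(r)\big]\le1-\alpha/2 .
\end{equation}

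(a) Fix $F$. If the endpoint is in $F$, then the right side of \eqref{eq:tri} lies in $Y_F(r_i)$ for every $i$. Given the first $i-1$ letters, and provided $c_{i-1}$ is not good, this has probability at most $1-\alpha/2$ by \eqref{eq:onestep}. So the probability of ending in $F$ without visiting a good configuration is at most $(1-\alpha/2)^d$. Now sum over the fibers.

(b) Suppose that no word visits a good configuration. We construct a continuous map that violates the overlap theorem.

\emph{Step 1: splicing words.} Take words $\omega^0,\dots,\omega^s$ and \emph{cuts} $\lambda_1,\dots,\lambda_s$ with $0=\lambda_0\le\lambda_1\le\dots\le\lambda_s\le\lambda_{s+1}=d$. Draw independent points $X_i$, uniform on $[i-1,i]$, for $1\le i\le d$. Form a word whose $i$-th letter is the $i$-th letter of $\omega^j$, where $\lambda_j\le X_i<\lambda_{j+1}$. Let $U(\omega,\lambda)\in\mathcal Q$ be the expected endpoint of this word, the expectation being over the $X_i$ only. Moving each cut by at most $\gamma$ changes the spliced word with probability at most $s\gamma$. It therefore changes $U$ by at most $2s\gamma$ in the maximum norm.

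\emph{Step 2: fixed cuts.} Let $s=n$, fix $\lambda$ and a fiber $F$, and let $\omega^0,\dots,\omega^n$ be independent and uniform. At least $d-n$ positions $i$ have no cut in $(i-1,i)$. At such a position the spliced letter is almost surely the $i$-th letter $(r_i,\sigma_i)$ of one fixed word. Averaging \eqref{eq:tri} over the points $X$ gives
\begin{equation*}
r_i^TU(\omega,\lambda)=r_i^T\bar u_i+\sigma_i\bar\delta_i(r_i),
\end{equation*}
where $\bar u_i\coloneqq\E_X[u^{(i-1)}]$ and $\bar\delta_i\coloneqq\E_X[\delta_{c_{i-1}}]$. Both depend only on the letters of $\omega^0,\dots,\omega^n$ in positions before $i$, and $(r_i,\sigma_i)$ is independent of these letters. By concavity, $\tm(\bar\delta_i)>W(\Phi)+\zeta$. Reveal the positions in order and apply \eqref{eq:onestep}. The event that $r_i^TU(\omega,\lambda)\in Y_F(r_i)$ at all positions without a cut then has probability at most $(1-\alpha/2)^{d-n}$.

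\emph{Step 3: all cuts.} Suppose $U(\omega,\lambda)\in F$ for some $\lambda$. Round $\lambda_1,\dots,\lambda_n$ down to multiples of $\gamma\coloneqq\zeta/(2n\Gamma)$. By Step 1 this changes $r^TU$ by at most $\zeta$ for every row $r$. So the event of Step 2 occurs for the rounded cuts. Taking a union bound over the grid, for every fiber $F$,
\begin{equation}\label{eq:rare}
\begin{split}
\Pr\big[\exists\lambda:U(\omega,\lambda)\in F\big]
&\le\Big(1+\frac{2nd\Gamma}{\zeta}\Big)^ne^{-\alpha(d-n)/2}\\
&\le\frac1{2(n+1)!}.
\end{split}
\end{equation}
The last inequality holds for large $C_0$. Indeed $\alpha(d-n)\ge(C_0-1)n\ell$, while the logarithms of $2(n+1)!$ and of the first factor are $O(n(\ell+\log C_0))$.

\emph{Step 4: overlap.} There are finitely many words. Take a simplex whose $K$ ordered vertices form consecutive groups, and label the vertices so that each group contains each word exactly once. Map the point with barycentric coordinates $(y_0,\dots,y_{K-1})$ to $\Phi(U(\omega,\lambda))$, where $\omega$ is the sequence of all labels and $\lambda_j=d(y_0+\dots+y_{j-1})$. This map is continuous by Step 1.

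On an $n$-dimensional face, only the $n+1$ labels of that face are spliced. As the number of groups grows, the vertices of a uniformly random $n$-face lie in distinct groups with probability tending to one. Given these groups, the labels taken in order are independent and uniform. By \eqref{eq:rare}, each point of $\R^n$ thus lies in the images of at most a fraction $1/(2(n+1)!)+o(1)$ of the $n$-faces, uniformly in the point. For large $K$ this contradicts the overlap theorem.
\end{proof}

\subsection{Combining the Blocks}
The next lemma shows that the ambiguities left by a model in different blocks add up. This is why no factor $J$ is lost.

\begin{lem}\label{lem:add}
Suppose a model of size $n$ has error at most $E$, and let $\mathcal R$ be any set of pairs $(k,i)$. Then there are maps $\Phi_t$ on the input cubes of the blocks such that
\begin{equation*}
\sum_{t:\,\mathcal R_t\ne\emptyset}|\mathcal R_t|\,W(\Phi_t)\le|\mathcal R|(E+J\zeta),
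\end{equation*}
where $W(\Phi_t)$ refers to the rows indexed by $\mathcal R_t$. They are continuous maps into $\R^n$ if the model is continuous, and they take at most $2^n$ values if it is an $n$-bit model.
\end{lem}
\begin{proof}
We choose reference states $x^\circ_t$ in increasing order of $t$, starting from the initial state $x_0^\circ$ of the model. Let $\Phi_t$ send $u_{I_t}$ to the state at time $t$ that is reached from the state $x^\circ_{t^-}$ at time $t^-$. Choose $x_t^\circ$ in the range of $\Phi_t$ so that $F_t\coloneqq\Phi_t^{-1}(x_t^\circ)$ has mean half-width at least $W(\Phi_t)-\zeta$. If $\mathcal R_t$ is empty, take any point of the range.

Fix $(k,i)$. For each $t$ with $k\in O_t$, pick $u_{I_t}\in F_t$ freely, and set $u_k=0$. Every such input drives the model to $x_k^\circ$ and so yields the same $\bar z_{k,i}$. By \eqref{eq:split},
\begin{equation*}
\sum_{t:\,k\in O_t}\rho_{F_t}(r_t(k,i))\le E .
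\end{equation*}
Sum this over $(k,i)\in\mathcal R$ and use $\sum_t|\mathcal R_t|\le J|\mathcal R|$.
\end{proof}

\begin{prop}\label{prop:compare}
Suppose a model of size $n$ has error at most $E$, and consider the inequality
\begin{equation}\label{eq:compare}
\Delta_T\le(1+9\eta)E+4J\zeta .
\end{equation}
(a) If it is an $n$-bit model, then \eqref{eq:compare} holds with probability at least $1-p/2$.

(b) If it is continuous, then \eqref{eq:compare} holds for some choice of the words.
\end{prop}
\begin{proof}
At the start of each round, fix the maps $\Phi_t$ of Lemma \ref{lem:add} for the current $\mathcal R$. We want every word used in block $t$ to visit a configuration that is good for $\Phi_t$. In case (b), such words can be chosen one after another by Proposition \ref{prop:key}(b). In case (a), each word fails with conditional probability at most $2^ne^{-C_0n\ell/2}$. There are $2^{O(\ell)}$ words, so for large $C_0$ all succeed with probability at least $1-p/2$. Since each $c^j$ minimizes the trimmed mean, it is then good.

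Consider one round. For each $t$ and $j$, we can exclude at most $\alpha|\mathcal R_t|$ pairs from $\mathcal R_t$ so that the gains $\delta^j$ of the others sum to at most $|\mathcal R_t|(W(\Phi_t)+\zeta)$. In total at most $\alpha MJ|\mathcal R|=\eta|\mathcal R|/4$ pairs are excluded. By \eqref{eq:beta} and Lemma \ref{lem:add}, the costs of the pairs that are never excluded sum to at most $|\mathcal R|B$, where
\begin{equation*}
B\coloneqq(E+2J\zeta)/(1-4\eta).
\end{equation*}
At most $|\mathcal R|/(1+\eta)\le(1-\eta/2)|\mathcal R|$ of them cost more than $(1+\eta)B$. So at least $\eta|\mathcal R|/4$ pairs cost at most $(1+\eta)B$, and this bound applies to every pair removed in the round. Finally, $(1+\eta)/(1-4\eta)\le1+9\eta\le2$.
\end{proof}

\subsection{Main Result}\label{subsec:main}
Part (b) only asserts that suitable words exist. To obtain an algorithm, we use it to replace a continuous model by one with finitely many states, and then apply part (a).

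\begin{thm}[Near-Optimal Error Bound]\label{thm:main}
Suppose Assumptions \ref{ass:stable} and \ref{ass:tail} hold. Let $n\ge1$ and $\eta,p\in(0,1)$, and put
\begin{equation*}
L\coloneqq\log_2\frac{2nmo\tau\Gamma}{\eta\varepsilon p}.
\end{equation*}
There is a randomized algorithm that, given these parameters and $h_1,\dots,h_{2\tau-1}$, returns a number $\Delta$ and a model
\begin{equation*}
\bar x_{k+1}=f_k(\bar x_k,u_k),\qquad\bar z_k=H_k\bar x_k,\qquad\bar x_0=0,
\end{equation*}
with $N=O(nL^{21}\eta^{-14})$ real states. The maps $f_k$ are continuous and piecewise linear, and $(f_k,H_k)$ has period $2\tau$. With probability at least $1-p$,
\begin{equation*}
\sup_{k\ge0}\ \sup_{u_0,u_1,\ldots\in\mathcal U}\norm{z^u_k-\bar z_k}_\infty
\ \le\ \Delta\ \le\ (1+\eta)\Delta_n^*+\varepsilon .
\end{equation*}
The algorithm uses random sampling, linear algebra, and second-order cone programs whose number and size are polynomial in $n,m,o,\tau,L$, and $1/\eta$.
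\end{thm}
\begin{proof}
Use the construction of Section \ref{sec:bounds} with $\eta'\coloneqq\eta/27$ in place of $\eta$ and with $\zeta\coloneqq\varepsilon/(36J)$. Take a model of size $n$ with error at most $E\coloneqq\Delta_n^*+\zeta$. We claim that on the times $0\le k<T$ some $n'$-bit model has error at most
\begin{equation*}
E'\coloneqq(1+\eta/3)E+5J\zeta,
\end{equation*}
where $n'\coloneqq\lceil C_1nL^{11}\eta^{-7}\rceil\ge n$ and $C_1$ is absolute. For an $n$-bit model there is nothing to prove. For a continuous model, take the words from Proposition \ref{prop:compare}(b) and apply the last part of Proposition \ref{prop:valid}.

The algorithm runs the procedure of Section \ref{subsec:alg} once, with $n'$ in place of $n$. We still have $\ell=O(L)$, so the ROM has $O(n'L^{10}\eta^{-7})=O(nL^{21}\eta^{-14})$ states. By Propositions \ref{prop:valid} and \ref{prop:compare}(a), with probability at least $1-p$ its error for $k<T$ is at most $\Delta_T$, and
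\begin{equation*}
\begin{split}
\Delta_T&\le(1+\eta/3)E'+4J\zeta\\
&\le(1+\eta/3)^2\Delta_n^*+18J\zeta\le(1+\eta)\Delta_n^*+\varepsilon/2 .
\end{split}
\end{equation*}

To cover all times, run two copies of this ROM. Restart one at the even multiples of $\tau$ and the other at the odd multiples, with inputs before time $0$ taken to be zero. Zero inputs leave a zero state unchanged, so $\bar x_0=0$. Read the output from the copy whose age is in $[\tau,2\tau)$. This copy has missed only inputs at lags greater than $\tau$. By Assumption \ref{ass:tail}, the peak error is therefore at most $\Delta\coloneqq\Delta_T+\varepsilon/2$.

Each of the $O(L/\eta)$ rounds uses at most $TM$ words. For each word, \eqref{eq:gain} and its dual are solved for $d$ configurations and at most $oT$ rows, in dimension at most $mT$. The remaining work is sorting, computing orthonormal bases, and multiplying by Gaussian matrices. The updates $f_k$ are specified through \eqref{eq:qp}.
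\end{proof}

The randomness is used only offline. When the synthesis succeeds, the bound holds for all inputs at once, including those chosen by an optimizer that knows the ROM. Lemma \ref{lem:safe} then applies with this $\Delta$.

\section{Discussion}\label{sec:disc}
\subsection{Consequences for Model Reduction}
With probability at least $1-p$, the computed number satisfies
\begin{equation*}
\Delta_N^*\le\Delta\le(1+\eta)\Delta_n^*+\varepsilon .
\end{equation*}
A large $\Delta$ is thus a statement about the system itself. No choice of projection, manifold, or network of size $n$ can then have peak error below $(\Delta-\varepsilon)/(1+\eta)$.

Up to the losses in the theorem, a nonlinear output map has no advantage over a periodic linear one. Since $N$ depends on $o$ only through a logarithm, this remains meaningful when the whole state is constrained. All of the nonlinearity can be placed in the update.

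The proof also shows that state dimension and memory are equivalent resources for this problem. Up to the same loss in error, a continuous $n$-state model is matched by a model with $O(nL^{11}\eta^{-7})$ bits, however ill-conditioned it is. Conversely, any model of size $n$ is matched by a piecewise linear model with $O(nL^{10}\eta^{-7})$ states.

\subsection{Comparison with ROMPC Error Bounding Methods}
The supremum in \eqref{eq:err} runs over all inputs in the box. The linear programs of \cite{LP,LMFP} also use the fact that nominal trajectories obey the output constraints. Their bounds can be smaller than $\Delta_n^*$ when those constraints exclude many inputs. Input-dependent bounds \cite{Loe,KSZ,Pabon} can likewise be smaller on individual trajectories. Theorem \ref{thm:main} makes no claim about these two refinements. It also treats any inner feedback loop as given, and Lemma \ref{lem:safe} addresses safety and feasibility rather than convergence.

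\subsection{Computational Cost}
The exponents in Theorem \ref{thm:main} have not been optimized, and as stated they exceed any practical order. The synthesis is polynomial in $\tau$ rather than in $\log\tau$, as is the method of \cite{LP}. Online, the programs \eqref{eq:qp} have $O(N)$ variables but up to $2oT$ constraints. The theorem therefore bounds the dimension of the state, and not the arithmetic per step or the storage of the model coefficients.

\section{Example}\label{sec:ex}
The following system shows that nonlinear updates cannot be avoided in Theorem \ref{thm:main}. Let the FOM be a delay line that stores the last $\tau\ge2$ values of a scalar input. Let the rows of $H^f$ be $\chi_i/\tau$, where $\chi_1,\dots,\chi_\tau\in\{\pm1\}^\tau$ are the rows of a Hadamard matrix. Then $\Gamma=1$.

\begin{prop}\label{prop:ex}
For this system and any $0<\theta\le1$, some continuous model with $O(\theta^{-2}\log^5\tau)$ states has peak error at most $2\theta$. Every linear model with peak error at most $1/2$, time-varying or not, has at least $\sqrt\tau/16$ states.
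\end{prop}
\begin{proof}
Apply Proposition \ref{prop:stream} directly to the rows of each block. Block $t$ contributes an error of at most $\theta|I_t|/\tau$, and these errors sum to at most $2\theta$. Two staggered copies cover all times.

Now take a linear model with $n$ states and error at most $1/2$. At time $\tau$ its outputs are given by vectors $v_i$ in a subspace $V\subseteq\R^\tau$ of dimension at most $n$, with $\norm{\chi_i/\tau-v_i}_1\le1/2$. Choose an Auerbach basis $(e_j)$ of $V$, so that $\norm{e_j}_1=1$ and the coefficients of any $v\in V$ are at most $\norm v_1$ in modulus. The set $\Omega$ of coordinates where $\sum_j|e_j|\le4n/\tau$ has at least $3\tau/4$ elements. Since $\norm{v_i}_1\le2$, we have $|v_i|\le8n/\tau$ on $\Omega$. Hence
\begin{equation*}
\norm{v_i|_\Omega}_2^2\le16n/\tau,\qquad\chi_i^T(v_i|_\Omega)\ge\tfrac34-\tfrac12=\tfrac14 .
\end{equation*}
Let $P_\Omega$ be the orthogonal projection onto $\{v|_\Omega:v\in V\}$. Then $\norm{P_\Omega\chi_i}_2^2\ge\tau/(256n)$ for each $i$. Orthogonality of the $\chi_i$ gives $\sum_i\norm{P_\Omega\chi_i}_2^2\le n\tau$. So $n^2\ge\tau/256$.
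\end{proof}

For $n=\lceil\log^6\tau\rceil$ we thus have $\Delta_n^*\to0$ as $\tau\to\infty$. In contrast, linear models whose order is any fixed power of $\log\tau$ eventually have error above $1/2$.

\section{Conclusion}
For stable linear systems with inputs in a box, the least peak error of any continuous or finite-memory model of size $n$ can be matched within a factor $1+\eta$ and an additive tolerance. A randomized sequence of convex programs finds the matching model and its error bound. For fixed $\eta$ the model has only polylogarithmically more states, and it gives a ROMPC scheme with robust constraint satisfaction.

{\em Future Work:} The true overhead in the order is unknown. It is also open whether a comparable theorem holds when accuracy is required only on trajectories that obey the output constraints, or when the inner feedback loop is optimized together with the model. A further question is whether the same error can be reached with updates whose cost is polylogarithmic in $\tau$.

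\end{document}
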